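\documentclass[a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{result}{Result}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\st}{\text{s.t.}}
\newcommand{\ux}{\underline{x}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[On Nearly Feasible Points of Bilevel Problems]{On Nearly Feasible
  Points of Bilevel Problems:\\ A Proof by Checking Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Numerical methods for bilevel optimization satisfy constraints only up
  to a tolerance~$\eps$. Beck, Bienstock, Schmidt, and Thürauf prove that
  a nearly feasible point of a linear bilevel problem lies within
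  distance~$\eps\kappa$ of an exactly feasible one, where $\kappa$ has
  polynomial encoding length. In this paper, we give a short proof of
  their theorem that needs no sensitivity analysis, no error bound of
  Hoffman type, and no strong duality. We fix the dual vector and treat
  the tolerance as a variable. The claim then becomes a convex inequality
  on a polytope, and it is immediate at the vertices. The proof uses
  fewer assumptions and also covers coupling constraints. Finally, we
  shorten the analysis of their ill-behaved example with a nonconvex
  lower level.
\end{abstract}

\keywords{Bilevel optimization, Approximate feasibility, Error bounds,
  Polytopes}
\subjclass[2020]{90C05, 90C26, 90C31}

\maketitle

\section{Introduction}

A point is feasible for a bilevel problem only if it solves a second
optimization problem; see, e.g., \citet{Dempe} for an introduction to the
field. It is therefore not clear that a point with small residuals is
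close to a feasible one. \citet{Beck} give two answers to this question.
Using a constraint set of \citet{Bienstock}, they construct a problem
with a nonconvex lower level in which a tiny tolerance causes an
arbitrarily large error. In their main theorem (Theorem~2 there), they
then prove that, for linear problems, the distance to feasibility is at
most the tolerance times a constant of polynomial size.

Their proof corrects the given point twice. The point is first moved into
the joint feasible set of both levels and then, with the leader's
decision fixed, onto the follower's optimal face. This takes a chain of
three lemmas. A sensitivity estimate, which yields the error bound of
\citet{Hoffman}, is derived from strong duality and is applied to the
joint constraints, to the follower's dual, and to the follower's optimal
face. In between, the duality gap has to be estimated again.

We are not aware of a simpler proof in the literature, but there is
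related recent work on perturbed right-hand sides. For problems without
coupling constraints, \citet[Lemma~3.2]{Sugishita} show that the
bilevel-feasible set is Lipschitz continuous, again by two successive
corrections based on a sensitivity theorem. \citet{Lefebvre} classify
when the set of optimal solutions is calm.

In this paper, we replace both corrections and all three lemmas with the
following observation:
\begin{quote}
  \emph{If the basic dual vector is fixed and the tolerance is a
  variable, the nearly feasible points lie in a polytope on which the
  claimed bound is a convex inequality. A vertex with tolerance zero is
  bilevel feasible. At every other vertex, the tolerance is so large that
  the trivial bound by the diameter suffices.}
\end{quote}

The ingredients have been used before. Fixing the follower's dual
information to obtain polyhedral pieces is standard; see, e.g.,
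\citet{Basu} and, in connection with encoding lengths, \citet{Buchheim}.
Studying a parameterized set through the polyhedral pieces of its graph
goes back to \citet{Robinson}, whose upper Lipschitz estimate is local
and rests on a bound of Hoffman type. Bounding the distance to a face by
separating the vertices on it from the other vertices is a known device
in linear optimization; see, e.g., the proof of Corollary~1 in
\citet{Weed}. Our contribution is the choice of the
polytope~\eqref{eq:Q}, for which this device gives the entire theorem in
one step. We use none of these results in the proof.

Section~\ref{sec:problem} fixes the setting, and Section~\ref{sec:linear}
contains the theorem and its proof. In Section~\ref{sec:example}, which
is independent of the rest, we revisit the nonconvex example. We conclude
in Section~\ref{sec:conclusion}.

\section{Problem Statement}
\label{sec:problem}

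We study the linear bilevel problem
\begin{subequations}\label{eq:bilevel}
\begin{align}
  \min_{x,y}\quad & c_x^\top x + c_y^\top y\\
  \st\quad & Ax \geq a,\\
  & y \in \argmin_{\bar y}\,\{d^\top \bar y : Cx + D\bar y \geq b\}
\end{align}
\end{subequations}
in the variables $w=(x,y)\in\R^{n_x}\times\R^{n_y}$, with real data of
matching dimensions. We write $c=(c_x,c_y)$, and $e$ denotes a vector of
ones. For $t\geq 0$, let
\[
  P(t) := \{(x,y) : Ax \geq a - te,\ Cx + Dy \geq b - te\}.
\]
Our only standing assumption is that \emph{$P(0)$ is non-empty and
compact}, which is one of the assumptions of \citet{Beck}. It implies
that a bilevel-feasible point exists: take any point of $P(0)$, keep~$x$,
and minimize $d^\top y$ over the non-empty compact set
$\{y:(x,y)\in P(0)\}$.

\begin{definition}
  A vector $z$ is \emph{dual basic} if $D^\top z = d$ and the columns of
  $D^\top$ indexed by the support $\{j : z_j\neq 0\}$ are linearly
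  independent.
\end{definition}

A dual basic vector may have negative entries. It is the only solution of
$D^\top z=d$ that vanishes outside its support, so there are finitely
many such vectors.

The \emph{size} of a rational object is its binary encoding length, and
all statements on sizes refer to rational data. We use three textbook
facts; see, e.g., Chapters~3, 7, and~8 of \citet{Schrijver}.
\begin{itemize}
\item[(F1)] A non-empty polyhedron $\{w : Mw\geq f\}$ is bounded if and
  only if $Mw\geq 0$ implies $w=0$. In particular, $P(1)$ is bounded.
\item[(F2)] A polytope, i.e., a bounded polyhedron, is the convex hull of
  its finitely many vertices. Hence, a convex function attains its
  maximum over a non-empty polytope at a vertex.
\item[(F3)] If a rational system of linear equations has a unique
  solution, then, by Cramer's rule, the size of this solution is
  polynomial in that of the system. This applies to dual basic vectors
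  and to vertices, which are determined by their active constraints.
\end{itemize}

\section{Analysis of the Linear Case}
\label{sec:linear}

We now state and prove Theorem~2 of \citet{Beck}.

\begin{theorem}\label{thm:main}
  There is a constant $\kappa>0$, which depends only on $A$, $C$, $D$,
  $a$, $b$, $d$ and whose size is polynomial in the size of these data,
  with the following property. Suppose that $0<\eps<1$ and that
  $\hat w=(\hat x,\hat y)$ and $\hat z$ satisfy
  \begin{itemize}
  \item[(i)] $A\hat x \geq a - \eps e$,
  \item[(ii)] $D\hat y \geq b - C\hat x - \eps e$,
  \item[(iii)] $\|D^\top \hat z - d\|_\infty \leq \eps$,
    $\hat z \geq -\eps e$,
  \item[(iv)] $d^\top \hat y - (b - C\hat x)^\top \hat z \leq \eps$,
  \item[(v)] $\|\hat z - \tilde z\|_\infty \leq \eps$ for some dual
    basic~$\tilde z$.
  \end{itemize}
  Then, Problem~\eqref{eq:bilevel} has a feasible point $w^*=(x^*,y^*)$
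  with
  \[
    \|w^*-\hat w\|_\infty \leq \eps\kappa
    \quad\text{and}\quad
    |c^\top w^* - c^\top \hat w| \leq \eps\kappa\|c\|_1 .
  \]
\end{theorem}

\begin{proof}
  Let $\Delta>0$ be the diameter of the polytope $P(1)$ in the
  $\infty$-norm and let
  $\rho := 1+\max\{\|b-Cx\|_1 : (x,y)\in P(1)\}$. For a dual basic~$z$,
  let $Q_z$ be the set of all $(w,t)=(x,y,t)$ with
  \begin{equation}\label{eq:Q}
    0\leq t\leq 1,\quad
    w\in P(t),\quad
    z \geq -2te,\quad
    d^\top y-(b-Cx)^\top z \leq \rho t .
  \end{equation}
  Since $z$ is fixed, these constraints are linear, and
  $Q_z\subseteq P(1)\times[0,1]$ is a polytope. Let $\tau$ be the
  smallest positive $t$-coordinate of a vertex of any of these finitely
  many polytopes, with $\tau:=1$ if there is none. We set
  \[
    \kappa := \Delta/\tau .
  \]

  \emph{The point $(\hat w,\eps)$ lies in $Q_{\tilde z}$.}
  Conditions~(i) and~(ii) say that $\hat w\in P(\eps)\subseteq P(1)$.
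  Conditions~(iii) and~(v) give $\tilde z\geq-2\eps e$. By~(iv) and~(v),
  \[
    d^\top\hat y-(b-C\hat x)^\top\tilde z
    \leq \eps+(b-C\hat x)^\top(\hat z-\tilde z)
    \leq \rho\eps .
  \]

  \emph{All points of $S_z:=\{w:(w,0)\in Q_z\}$ are bilevel feasible.}
  For $t=0$, System~\eqref{eq:Q} gives $(x,y)\in P(0)$ and $z\geq0$.
  Thus, every $\bar y$ with $Cx+D\bar y\geq b$ satisfies
  \[
    d^\top\bar y = z^\top D\bar y \geq z^\top(b-Cx) \geq d^\top y .
  \]

  \emph{It suffices to check the vertices.}
  Let $S:=S_{\tilde z}$ if this set is non-empty. Otherwise, let $S$
  consist of one arbitrary bilevel-feasible point. In both cases,
  $S\subseteq P(1)$ is a non-empty polytope of bilevel-feasible points.
  Hence,
  \[
    g(w,t) := \dist_\infty(w,S)-\kappa t
  \]
  is convex. Let $(w,t)$ be a vertex of $Q_{\tilde z}$. If $t=0$, then
  $w\in S_{\tilde z}=S$ and $g(w,t)=0$. If $t>0$, then $t\geq\tau$ and
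  $g(w,t)\leq\Delta-\kappa\tau=0$. By~(F2), we get
  $g(\hat w,\eps)\leq0$. A point $w^*\in S$ nearest to $\hat w$ thus
  satisfies the first bound, which implies the second.

  \emph{The size of $\kappa$ is polynomial.}
  By~(F2), the maxima defining $\Delta$ and $\rho$ are attained at
  vertices of $P(1)$. By~(F3), the sizes of $\Delta$, of $\rho$, and of
  every dual basic~$z$ are therefore polynomially bounded. The same then
  holds, uniformly in~$z$, for System~\eqref{eq:Q} and, again by~(F3),
  for each vertex of~$Q_z$. Since $\tau$ is~$1$ or a coordinate of one
  such vertex, the claim follows.
\end{proof}

\begin{remark}
  \citet{Beck} also assume that $\{x: Ax\geq a\}$ is bounded and that the
  follower's problem is feasible for every~$x$ in this set. The proof
  above uses neither of these assumptions, nor the first inequality
  in~(iii).
\end{remark}

\begin{remark}\label{rem:coupling}
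  Let us replace $Ax$ with $Ax+By$ in Problem~\eqref{eq:bilevel} and in
  $P(t)$, and $A\hat x$ with $A\hat x+B\hat y$ in~(i). We used $B=0$ only
  to see that a bilevel-feasible point exists. Hence, the theorem and its
  proof hold for every feasible problem with coupling constraints and
  compact $P(0)$, with $B$ added to the data. In contrast, moving $y$
  onto the follower's optimal face, as in the original proof, may violate
  such constraints.
\end{remark}

As a by-product, the theorem extends from feasible to optimal points.

\begin{corollary}
  Problem~\eqref{eq:bilevel} attains its optimal value~$F^*$. If the
  condition $c^\top\hat w\leq F^*+\eps$ is added to (i)--(v), then
  Theorem~\ref{thm:main} holds with an optimal point~$w^*$ and with a
  constant of polynomial size that also depends on~$c$.
\end{corollary}

\begin{proof}
  If $w$ is bilevel feasible, strong duality provides a basic optimal
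  solution~$z$ of the follower's dual, and $w\in S_z$. The
  bilevel-feasible set is thus the union of the polytopes~$S_z$. Hence,
  $F^*$ is attained at a vertex of one of them and has polynomial size.
  Now apply Remark~\ref{rem:coupling} with the coupling constraint
  $-c^\top w\geq-F^*$.
\end{proof}

\section{Analysis of the Nonconvex Example}
\label{sec:example}

We turn to the negative result of \citet{Beck}. The example and the
statements in this section are theirs, and we only shorten the
verification. Let $n\geq2$ and $1\leq\ux_i<\bar x_i$ for $i\in\{1,2\}$.
The leader maximizes
\[
  F(x,y)=x_1-2y_{n+1}+y_{n+2}
  \quad\text{over}\quad
  x\in[\ux_1,\bar x_1]\times[\ux_2,\bar x_2],
\]
where $y\in\R^{n+2}$ solves
\begin{subequations}\label{eq:follower}
\begin{align}
  \max_y\quad & f(x,y)=y_1-y_n(x_1+x_2-y_{n+1}-y_{n+2})\\
  \st\quad & y_i^2\leq y_{i+1},\quad i\in\{1,\dots,n-1\},
    \label{eq:chain}\\
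  & y_1+y_n=\tfrac12,\quad y_1,\dots,y_n\geq0,\\
  & y_{n+1}\in[0,x_1],\quad y_{n+2}\in[-x_2,x_2].
\end{align}
\end{subequations}
The linear constraints alone imply
\begin{equation}\label{eq:product}
  f(x,y)=\tfrac12-y_n s
  \quad\text{with}\quad
  s:=1+(x_1-y_{n+1})+(x_2-y_{n+2})\geq1 .
\end{equation}
The follower thus minimizes a product of two non-negative factors that no
constraint links. \citet{Beck} use this identity in the inexact case, but
it settles the exact case as well.

\subsection{Exact Feasibility}

The feasible set of~\eqref{eq:follower} is closed and convex. It is
bounded because $y_n\leq1/2$ and~\eqref{eq:chain} give
$y_1,\dots,y_n\in[0,1]$. Moreover, $(1/4,\dots,1/4)$ is a Slater point.

Let $r\in(0,1/2)$ solve $r+r^{2^{n-1}}=1/2$. Every feasible~$y$ satisfies
\[
  \tfrac12=y_1+y_n\geq y_1+y_1^{2^{n-1}},
\]
with equality if and only if all constraints~\eqref{eq:chain} are active.
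Hence, $y_1\leq r$ and $y_n\geq1/2-r>0$, with equality if and only if
$y_i=r^{2^{i-1}}$ for all $i\leq n$. Both factors in~\eqref{eq:product}
are thus positive, and their product is minimal exactly if both are
minimal. This happens only at
\[
  y^*=\bigl(r,r^2,r^4,\dots,r^{2^{n-1}},x_1,x_2\bigr),
\]
where $F=-x_1+x_2$. The linear independence constraint qualification
(LICQ) and strict complementarity at~$y^*$ are checked in
Appendix~\ref{sec:appendix}.

\begin{result}
  For every decision of the leader, Problem~\eqref{eq:follower} has a
  compact and convex feasible set, a Slater point, and a unique solution,
  at which LICQ and strict complementarity hold. The leader's unique
  optimal decision is $(\ux_1,\bar x_2)$ with value $-\ux_1+\bar x_2$.
\end{result}

\subsection{$\eps$-Feasibility}

Now let the follower optimize over all points that satisfy the linear
constraints exactly and~\eqref{eq:chain} up to~$\eps$. If
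$\eps\geq2^{-2^{n-1}}$, the choice $y_i=2^{-2^{i-1}}$ for $i<n$ and
$y_n=0$ is admissible. The product in~\eqref{eq:product} then vanishes,
so every pair $(y_{n+1},y_{n+2})\in[0,x_1]\times[-x_2,x_2]$ is part of an
optimal response. The largest value of~$F$ on this box is $x_1+x_2$, and
the smallest is $-x_1-x_2$.

\begin{result}
  For $\eps\geq2^{-2^{n-1}}$, an optimistic leader chooses
  $(\bar x_1,\bar x_2)$ with value $\bar x_1+\bar x_2$, and a pessimistic
  leader chooses $(\ux_1,\ux_2)$ with value $-\ux_1-\ux_2$.
\end{result}

The error is therefore $\bar x_i-\ux_i$ in the leader's decision and
$\bar x_i+\ux_i$ in the value, with $i=1$ in the optimistic and $i=2$ in
the pessimistic case. Given any $\eps>0$, we can choose $n$ with
$2^{-2^{n-1}}\leq\eps$ and then make these errors arbitrarily large by
increasing~$\bar x$.

\section{Conclusion}
\label{sec:conclusion}

We have proved the error bound of \citet{Beck} for linear bilevel
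problems by checking one convex inequality at the vertices of a polytope.
Apart from the definition of the polytope, the proof consists of weak
duality and Cramer's rule. It also shows why the linear case differs from
the nonconvex example. With linear constraints, the positive
number~$\tau$ has polynomial size and is thus at worst exponentially
small. With the quadratic constraints~\eqref{eq:chain}, the positive
number~$y_n^*$ that determines the follower's response is doubly
exponentially small.

Our argument relies on the compactness of $P(0)$, which the original
theorem assumes as well. We do not claim that $\Delta/\tau$ is
numerically smaller than the original constant, only that it has
polynomial size, too.

\begin{thebibliography}{99}

\bibitem[Basu et~al.(2021)]{Basu}
A.~Basu, C.~T. Ryan, and S.~Sankaranarayanan (2021).
Mixed-integer bilevel representability.
\emph{Mathematical Programming} 185, 163--197.

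\bibitem[Beck et~al.(2023)]{Beck}
Y.~Beck, D.~Bienstock, M.~Schmidt, and J.~Thürauf (2023).
On a computationally ill-behaved bilevel problem with a continuous and
nonconvex lower level.
\emph{Journal of Optimization Theory and Applications} 198, 428--447.
Numbering as in arXiv:2202.01033.

\bibitem[Bienstock et~al.(2021)]{Bienstock}
D.~Bienstock, A.~Del~Pia, and R.~Hildebrand (2021).
Complexity, exactness, and rationality in polynomial optimization.
In \emph{Integer Programming and Combinatorial Optimization}, 58--72.
Springer.

\bibitem[Buchheim(2023)]{Buchheim}
C.~Buchheim (2023).
Bilevel linear optimization belongs to NP and admits polynomial-size
KKT-based reformulations. arXiv:2307.06639.

\bibitem[Dempe(2002)]{Dempe}
S.~Dempe (2002). \emph{Foundations of Bilevel Programming}. Springer.

\bibitem[Hoffman(1952)]{Hoffman}
A.~J. Hoffman (1952).
On approximate solutions of systems of linear inequalities.
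\emph{Journal of Research of the National Bureau of Standards} 49,
263--265.

\bibitem[Lefebvre et~al.(2026)]{Lefebvre}
H.~Lefebvre, M.~Schmidt, A.~Svensson, and J.~Thürauf (2026).
Calmness of the solution-set mapping for linear bilevel and pricing
problems. Preprint, Optimization Online.

\bibitem[Robinson(1981)]{Robinson}
S.~M. Robinson (1981).
Some continuity properties of polyhedral multifunctions.
\emph{Mathematical Programming Studies} 14, 206--214.

\bibitem[Schrijver(1986)]{Schrijver}
A.~Schrijver (1986). \emph{Theory of Linear and Integer Programming}.
John Wiley \& Sons.

\bibitem[Sugishita and Carvalho(2026)]{Sugishita}
N.~Sugishita and M.~Carvalho (2026).
Price of coupling in multilevel linear programming. arXiv:2605.25100.

\bibitem[Weed(2018)]{Weed}
J.~Weed (2018).
An explicit analysis of the entropic penalty in linear programming.
arXiv:1806.01879.

\end{thebibliography}

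\appendix

\section{Proof of LICQ and Strict Complementarity}
\label{sec:appendix}

One computation gives both properties. The constraints
of~\eqref{eq:follower} that are active at~$y^*$ are the equation, all
constraints~\eqref{eq:chain}, and the upper bounds on $y_{n+1}$ and
$y_{n+2}$. With all gradients taken with respect to~$y$ at~$y^*$,
consider the homogeneous system
\[
  \mu\nabla f
  =\pi\nabla(y_1+y_n)
  +\sum_{i=1}^{n-1}\alpha_i\nabla(y_i^2-y_{i+1})
  +\gamma_1\nabla y_{n+1}+\gamma_2\nabla y_{n+2}
\]
in the unknowns $(\mu,\pi,\alpha,\gamma)$. Since
$\nabla f=(1,0,\dots,0,y_n^*,y_n^*)$, it reads
\begin{gather*}
  \alpha_{n-1}=\pi,\qquad
  \alpha_{i-1}=2y_i^*\alpha_i\quad(2\leq i\leq n-1),\\
  \mu=\pi+2y_1^*\alpha_1,\qquad
  \gamma_1=\gamma_2=\mu y_n^* .
\end{gather*}
Because $y^*>0$, these equations successively determine every unknown as
a fixed positive multiple of~$\pi$. For $\mu=0$, all unknowns vanish,
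which is LICQ. For $\mu=1$, we obtain the Lagrange multipliers of the
active constraints, and all of them are positive, which is strict
complementarity.

\end{document}
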